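# A SHORT PROOF OF BARTELS' ERROR ESTIMATE IN THE APPROXIMATION OF RANK-ONE CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels' algorithm approximates the rank-1 convex envelope $f^{rc}$ of a function $f:\mathbb R^{n\times m}\to\mathbb R$ from above on a grid in a cube. Its error is linear in the mesh size if $f$ is locally Lipschitz continuous and bounded below, $f=f^{rc}$ on the boundary of the cube, and $f^{rc}$ is reached after finitely many laminations. A short, self-contained proof of this estimate is given. It needs no boundary layer and yields a smaller constant than the original one.

**Mathematics Subject Classification.** 65K10, 74G15, 74G65.

**Keywords and phrases.** Rank-1 convex envelope, lamination, iterative algorithm, error estimate.

## 1. Introduction

Microstructure in crystalline solids is described in [1] by variational problems of the form

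$$(M)\qquad \text{Minimize}\quad \int_\Omega f(\nabla u)\,dx\quad\text{among admissible deformations } u,$$

where the energy density $f$ is not convex. The macroscopic behavior of minimizing sequences is governed by the quasiconvex envelope of $f$, which is rarely known (see [6]). The rank-1 convex envelope $f^{rc}$ is an upper bound for it and can be obtained by repeated convexification along rank-1 lines [9].

Discrete versions of this process go back to Dolzmann [7] and to Dolzmann and Walkington [8], whose scheme has an error of order $d^{1/3}$ for mesh size $d$. Bartels [3] admitted more directions and interpolated values. He proved an error of order $d$ when finitely many laminations suffice and $f=f^{rc}$ outside a suitable cube. His scheme is also presented in [5, Sect. 9.3.4] and is applied to damage models in [2]. Oberman and Ruan [10] use viscosity solutions to prove convergence of a different scheme.

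This paper gives a simpler proof of [3, Thm. A]. As in [3], we argue by induction on the number of laminations and round a rank-1 segment to a discrete one. Three changes remove most of the work done there.

- *All parameters are rounded toward zero.* The rounded segment then cannot leave the cube. No boundary layer is needed, nor a separate treatment of the nodes in it.
- *The rounded endpoints are compared with one affine function,* the chord over the original segment. Every admissible choice of weights averages this function exactly. Hence the discrete volume fractions are neither computed nor estimated, and the corresponding case distinctions disappear.
- *The discrete iterates are compared with the exact ones from one side only,* because $f^{rc}$ bounds them from the other. This dispenses with the auxiliary semi-discrete iterates and their two-sided stability estimate.

The remaining ingredients are known, and each is proved here in a few lines, without the $(H_N)$ conditions of [6]. Lemma 4.1 is a form of the localization lemma of [7] that is quoted in [3, Lem. 4.2]. Lemma 4.2 is the translation argument of [3, Lem. 4.1], carried out one lamination at a time. The compatibility of nodal interpolation with rank-1 convexity comes from [4], see [3, Prop. 4.2].

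Section 2 recalls the algorithm and states the estimate. Section 3 collects elementary facts about chords and interpolation, and Section 4 contains the proof.

## 2. Iterative algorithm and main results

Let $f:\mathbb R^{n\times m}\to\mathbb R$ be bounded below, as is the case under the growth condition of [3]. Then $f^{rc}$, the largest rank-1 convex function below $f$, is finite. The exact iterates are $f^{(0)}:=f$ and

$$f^{(k+1)}(F):=\inf\big\{\theta f^{(k)}(A)+(1-\theta)f^{(k)}(B):\ \theta\in[0,1],\ \theta A+(1-\theta)B=F,\ \operatorname{rank}(A-B)=1\big\}.\tag{2.1}$$

We write $|\cdot|$ for the Frobenius norm, to which all Lipschitz constants refer, and $B_r(0)$ for the open cube $(-r,r)^{n\times m}$. For $0<d\le r$ the nodes, the computational domain and the discrete directions are

$$\mathcal N_{d,r}:=d\mathbb Z^{n\times m}\cap\overline{B_r(0)},\qquad \omega_{d,r}:=\operatorname{conv}\mathcal N_{d,r},$$

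$$\mathcal R^1_{d,r}:=\big\{(a,b)\in d\mathbb Z^n\times d\mathbb Z^m:\ 1-2nd\le|a|^2\le(1+nd)^2,\ |b|\le2\sqrt{nm}\,r+md\big\}.$$

Thus $\omega_{d,r}=[-R,R]^{n\times m}$ with $r-d\le R\le r$. Only these bounds on $R$ are used, so it does not matter whether lattice points on $\partial B_r(0)$ count as nodes.

Let $\mathcal I_{d,r}$ denote piecewise multilinear nodal interpolation on $\omega_{d,r}$. The algorithm of [3] starts with $f^{(0)}_{d,r}:=\mathcal I_{d,r}f$ and computes, for $F\in\mathcal N_{d,r}$,

$$f^{(k+1)}_{d,r}(F):=\inf_{(a,b)\in\mathcal R^1_{d,r}}\inf\Big\{\sum_{\ell}\theta_\ell f^{(k)}_{d,r}(F+d\ell\,a\otimes b):\ \theta_\ell\ge0,\ \sum_\ell\theta_\ell=1,\ \sum_\ell\theta_\ell\,\ell=0\Big\}.\tag{2.2}$$

The sums run over those $\ell\in\mathbb Z$ for which $F+d\ell\,a\otimes b\in\omega_{d,r}$. The new nodal values are extended to $\omega_{d,r}$ by $\mathcal I_{d,r}$.

**Theorem A.** *For all $k\ge0$ we have $f^{(k)}_{d,r}\ge f^{rc}$ in $\omega_{d,r}$. Suppose that $f=f^{rc}$ on $\partial B_r(0)$ and that $f$ is $\Lambda$-Lipschitz on $B_\sigma(0)$ for some $\sigma>r$. Then, for all $k\ge 0$,*

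$$f^{(k)}_{d,r}\le f^{(k)}+(ck+\sqrt{nm})\,d\Lambda\quad\text{in }\omega_{d,r},\qquad c:=2\sqrt m\,(2nr+1)+\sqrt{nm}+\kappa,\tag{2.3}$$

*where $\kappa:=0$ if $f=f^{rc}$ also on $\partial\omega_{d,r}$, and $\kappa:=2$ otherwise. If in addition $f^{(L)}=f^{rc}$ for some $L\ge0$, then*

$$\|f^{(L)}_{d,r}-f^{rc}\|_{L^\infty(\omega_{d,r})}\le(cL+\sqrt{nm})\,d\Lambda.\tag{2.4}$$

This contains Theorem A of [3], which is (2.4) with $c$ replaced by the larger constant

$$c_2=2\big(6\sqrt{nm}+(1+d)\sqrt m\,(2nr+1+nd)\big)+\sqrt{nm}.$$

The proof in [3, Prop. 4.1 and Lem. 4.2] takes $\sigma=3r$ and requires $f=f^{rc}$ everywhere outside $B_{\tilde r}(0)$, where $\tilde r=r-c_1d$ with a constant $c_1>1$. In that situation $\kappa=0$, so the term $6\sqrt{nm}$ in $c_2$ is not needed at all.

## 3. Preliminaries

Let $\operatorname{rank}(A-B)\le1$. The *chord* of a function $v$ over the segment $[A,B]$ is the affine function $h:[A,B]\to\mathbb R$ that agrees with $v$ at the endpoints $A$ and $B$. We call it a chord *through* $F$ if $F\in[A,B]$. In these terms (2.1) reads

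$$f^{(k+1)}(F)=\inf\{h(F):\ h\text{ is a chord of }f^{(k)}\text{ through }F\}.\tag{3.1}$$

The degenerate case $A=B$ gives the value $f^{(k)}(F)$, as does $\theta=1$ in (2.1). Since $f^{rc}$ lies below each of its chords, induction gives

$$f^{rc}\le f^{(k+1)}\le f^{(k)}\le f.\tag{3.2}$$

In particular, all exact iterates coincide wherever $f=f^{rc}$.

The value $\mathcal I_{d,r}v(F)$ is a convex combination of the values of $v$ at the vertices of a cell containing $F$, and cells have diameter $\sqrt{nm}\,d$. Hence $\mathcal I_{d,r}$ is monotone, preserves constants, and satisfies

$$\mathcal I_{d,r}v\le v+\sqrt{nm}\,d\Lambda\qquad\text{if $v$ is $\Lambda$-Lipschitz on }\omega_{d,r}.\tag{3.3}$$

Moreover,

$$v\le\mathcal I_{d,r}v\qquad\text{if $v$ is rank-1 convex.}\tag{3.4}$$

Indeed, $\mathcal I_{d,r}$ is the composition of the $nm$ monotone operators $\mathcal I_{ij}$ that interpolate piecewise linearly in the single entry $F_{ij}$. Each satisfies $v\le\mathcal I_{ij}v$, because $v$ is convex in the rank-1 direction $e_i\otimes e_j$.

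## 4. Proof of Theorem A

We first cut chords off at the boundary of a cube.

**Lemma 4.1.** *Let $K$ be a closed cube and $\gamma\ge0$, and suppose that $f^{(k)}\le f^{(k+1)}+\gamma$ on $\partial K$. For every chord $h$ of $f^{(k)}$ through a point $F\in K$ there is a chord $\tilde h$ of $f^{(k)}$ through $F$ with endpoints in $K$ and $\tilde h(F)\le h(F)+\gamma$.*

**Proof.** Let $[A,B]$ be the segment of $h$, and let $\tilde h$ be the chord of $f^{(k)}$ over $[A,B]\cap K$. An endpoint of this segment is either $A$ or $B$, where $f^{(k)}=h$, or a point of $\partial K$, where $f^{(k)}\le f^{(k+1)}+\gamma\le h+\gamma$ by (3.1). Thus $\tilde h\le h+\gamma$ at both endpoints, and hence at $F$. $\square$

Translating the shortened chords shows that lamination preserves the Lipschitz bound.

**Lemma 4.2.** *Suppose that $f=f^{rc}$ on $\partial B_r(0)$ and that $f$ is $\Lambda$-Lipschitz on $B_\sigma(0)$, where $\sigma>r$. Then every $f^{(k)}$ is $\Lambda$-Lipschitz on $K:=\overline{B_r(0)}$.*

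**Proof.** Segments in $K$ can be divided into short pieces, so it suffices to show that

$$f^{(k)}(F+H)\le f^{(k)}(F)+\Lambda|H|\qquad\text{for }F\in K,\ |H|<\sigma-r.$$

This holds for $k=0$. Assume it for $k$, and let $h$ be a chord of $f^{(k)}$ through $F$ with endpoints $A,B\in K$. Using the chord over $[A+H,B+H]$ in (3.1) gives $f^{(k+1)}(F+H)\le h(F)+\Lambda|H|$. By (3.2), Lemma 4.1 applies with $\gamma=0$, so the infimum of these values $h(F)$ is $f^{(k+1)}(F)$. $\square$

The main step shows that the algorithm matches every chord in $\omega_{d,r}$ up to an error of order $d$.

**Proposition 4.1.** *Let $v$ be $\Lambda$-Lipschitz on $\omega_{d,r}$ with $f^{(k)}_{d,r}\le v$. Let $h$ be a chord of $v$ through a node $F$ with endpoints $A,B\in\omega_{d,r}$. Then*

$$f^{(k+1)}_{d,r}(F)\le h(F)+c_0\,d\Lambda,\qquad c_0:=2\sqrt m\,(2nr+1).$$

**Proof.** Write $A=F+t_-\,a\otimes b$ and $B=F+t_+\,a\otimes b$ with $|a|=1$, $t_-\le0\le t_+$ and $t_+-t_-=2$. Then $|b|=|B-A|/2\le\sqrt{nm}\,r$. The affine function $p(t):=h(F+t\,a\otimes b)$ on $[t_-,t_+]$ has slope of modulus $|v(B)-v(A)|/2\le\Lambda|b|$.

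Let a prime denote componentwise rounding *toward zero* to a multiple of $d$. We have $0\le a_i^2-(a_i')^2\le2d$ for each $i$, and $|b'|\le|b|$. Therefore $(a',b')\in\mathcal R^1_{d,r}$.

For $t\in\{t_-,t_+\}$ consider the endpoint $P:=F+t\,a\otimes b$ and its replacement $Q:=F+t'a'\otimes b'$. Since $t'a_i'b_j'$ lies between $0$ and $t\,a_ib_j$, each entry of $Q$ lies between the corresponding entries of $F$ and $P$. Hence $Q\in\omega_{d,r}$. Changing one factor at a time gives

$$|P-Q|\le|t-t'|\,|b|+2\,|a-a'|\,|b|+2\,|b-b'|\le d\big(|b|+2\sqrt n\,|b|+2\sqrt m\big).$$

Thus $|P-Q|+d|b|\le d\,(4\sqrt n\,|b|+2\sqrt m)\le c_0d$. As $v(P)=p(t)\le p(t')+d\Lambda|b|$, we obtain

$$f^{(k)}_{d,r}(F+t'a'\otimes b')\le v(Q)\le v(P)+\Lambda|P-Q|\le p(t')+c_0\,d\Lambda.\tag{4.1}$$

The numbers $t_-'\le0\le t_+'$ are multiples of $d$, and some convex combination of them vanishes. Its weights are admissible in (2.2). Averaging (4.1) with these weights proves the assertion, since $p$ is affine and $p(0)=h(F)$. $\square$

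The lower bound follows from Jensen's inequality.

**Proposition 4.2.** *For all $k\ge0$ we have $f^{(k)}_{d,r}\ge f^{rc}$ in $\omega_{d,r}$.*

**Proof.** If the inequality holds at the nodes, then $f^{(k)}_{d,r}\ge\mathcal I_{d,r}f^{rc}\ge f^{rc}$ in $\omega_{d,r}$ by (3.4). It holds at the nodes for $k=0$. If it holds in $\omega_{d,r}$ for some $k$, then every sum in (2.2) is at least $\sum_\ell\theta_\ell f^{rc}(F+d\ell\,a\otimes b)\ge f^{rc}(F)$. So it holds at the nodes for $k+1$. $\square$

**Proof of Theorem A.** Proposition 4.2 gives the lower bound, and together with (2.3) it gives (2.4). It remains to prove (2.3).

The difference $f^{(k)}-f^{(k+1)}$ is $2\Lambda$-Lipschitz on $\overline{B_r(0)}$ by Lemma 4.2, and it vanishes wherever $f=f^{rc}$. Every point of $\partial\omega_{d,r}$ is within distance $d$ of $\partial B_r(0)$. Hence Lemma 4.1 applies to $K=\omega_{d,r}$ with $\gamma=\kappa d\Lambda$.

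Set $\varepsilon_k:=(ck+\sqrt{nm})\,d\Lambda$. For $k=0$, (2.3) is (3.3). Assume (2.3) for some $k$, and let $h$ be any chord of $f^{(k)}$ through a node $F$. Take $\tilde h$ from Lemma 4.1, and apply Proposition 4.1 to the chord $\tilde h+\varepsilon_k$ of $v=f^{(k)}+\varepsilon_k$. This gives

$$f^{(k+1)}_{d,r}(F)\le h(F)+\varepsilon_k+(c_0+\kappa)\,d\Lambda.$$

By (3.1) we may replace $h(F)$ by $f^{(k+1)}(F)$. Interpolating and using (3.3) with Lemma 4.2, we conclude that

$$f^{(k+1)}_{d,r}\le\mathcal I_{d,r}f^{(k+1)}+\varepsilon_k+(c_0+\kappa)\,d\Lambda\le f^{(k+1)}+\varepsilon_{k+1}\quad\text{in }\omega_{d,r}.\qquad\square$$

**Remark 4.1.** (i) If $f=f^{rc}$ outside $B_{\tilde r}(0)$ for some $0<\tilde r<r$, then Theorem A also holds with $\sigma=r$. Indeed, $\sigma$ enters only through the conclusion of Lemma 4.2. That lemma, applied with $(\tilde r,r)$ in place of $(r,\sigma)$, shows that $f^{(k)}$ is $\Lambda$-Lipschitz on $\overline{B_{\tilde r}(0)}$. Since $f^{(k)}=f$ outside $B_{\tilde r}(0)$, it is $\Lambda$-Lipschitz on $\overline{B_r(0)}$.

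(ii) The Lipschitz constant on $B_{\tilde r}(0)$ alone cannot control the error if $0<\tilde r<R$. The convex function $f(F)=\operatorname{dist}(F,B_{\tilde r}(0))^2$, for which $L=0$, vanishes on that cube but differs from its interpolant in $\omega_{d,r}$.
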